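\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LF}{L^2_{\mathcal F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\bz}{\mathbf z}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bmm}{\mathbf m}

\title{\bf The Long-Run Limit of Stochastic Linear-Quadratic Leader-Follower Games with Scale-Invariant Elephant Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
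We determine the limit, as the horizon tends to infinity, of the open-loop Stackelberg equilibrium of a stochastic linear-quadratic game whose memory does not fade. The state and both controls enter the drift, the diffusion and the costs through terms $\int_{(0,1]}\mu(d\theta)z(\theta t)$, where $\mu$ is any matrix measure that integrates $\theta^{-1/2}$. We assume that the costs are coercive and that the follower can stabilize the system uniformly, and we characterize the latter property. The equilibrium converges to that of a stationary game for a continuum of past selves, in which the atomless part of the memory becomes a mean-field interaction and the atoms become echoes of earlier noise. If the memory has no atoms in $(0,1)$, the equilibrium is asymptotically a memoryless feedback of the state and the leader's multiplier around a deterministic profile. The gain comes from an algebraic Riccati equation, which we prove to be solvable. For additive noise and memoryless costs, the mean turnpike property holds for all affine data if and only if the system remembers nothing but its own instantaneous drift. An advertising game is solved explicitly.

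\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg game, elephant memory, long-time behavior, turnpike property, Riccati equation

\section{Introduction}

In a leader-follower game, one player announces a plan and the other responds optimally to it. Yong \cite{Y02} developed the stochastic linear-quadratic theory with controls in the diffusion. Xu et al. \cite{XSZ18} and Meng and Shi \cite{MS22} added time delay. Agram and \O ksendal \cite{AO19} proved maximum principles for systems that depend on their whole history, a feature they call \emph{elephant memory}. Li and Shi \cite{LS25} then formulated the leader-follower game with elephant memory in the state and the controls. They derived a feedback from finite-dimensional Riccati equations, under three groups of algebraic conditions (A1)--(A3) and the assumed solvability of a further matrix equation, and they asked whether these hypotheses can be weakened or removed.

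On a fixed interval $[0,T]$, elephant memory is a delay of length $T$. What makes it different is that the remote past keeps its weight as time passes, and this can be seen only as $T\to\infty$. We therefore study memory of the form
\begin{equation}\label{mem}
(\mu z)(t)=\int_{(0,1]}\mu(d\theta)\,z(\theta t).
\end{equation}
Lebesgue measure gives the running average, which is the uniform recall of the elephant random walk \cite{ST04}. A point mass gives a proportional delay. We ask what the long-run outcome of such a game is, and whether finite-dimensional Riccati equations describe it.

Without memory, long-horizon problems typically have a \emph{turnpike}: the solution stays near one stationary regime for most of the time. See Tr\'elat and Zuazua \cite{TZ15} and Sun et al. \cite{SWY22} for control problems, Cohen and Jian \cite{CJ25} for Nash games, and Bayraktar et al. \cite{BCJ26} for graphon control. For proportional delay, Kato and McLeod \cite{KM71} found the asymptotics of the scalar deterministic equation, Appleby and Buckwar \cite{AB16} gave sufficient conditions for stochastic stability, and Ekimov et al. \cite{EZY20} studied deterministic stabilization. The closest works in spirit are those of Du et al. \cite{DJL23}, who approximate invariant laws of McKean--Vlasov equations by self-interacting diffusions, and of Kouhkouh \cite{K26}, who compares ergodic mean-field problems with their self-interacting versions. These works concern a single stationary law. In our problem the limit of the finite-horizon equilibria is in general a whole family of stationary regimes.

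Our results assume time-independent memory measures, coercive costs {\bf(H1)} and uniform stabilizability by the follower {\bf(H2)}. They are as follows.

(1) The equilibrium converges to the unique equilibrium of a stationary game for a continuum of particles, one for each fraction $s=t/T$ of the horizon (Theorem \ref{thm:limit}). This is the main result. Memory of the state and of both controls may appear in the drift, the diffusion and the costs, and it need not be small or regular.

(2) If the memory has no atoms in $(0,1)$, a finite-dimensional Riccati feedback of the kind sought in \cite{LS25} is valid asymptotically, with no condition like (A1)--(A3). We prove that the Riccati equation is solvable. The memory survives only in a deterministic linear equation for the mean profile (Theorem \ref{thm:feedback}).

(3) For additive noise and memoryless costs, we identify the memories for which the mean turnpike property holds for all affine data. For every other memory it fails for generic data (Theorem \ref{thm:turnpike}).

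(4) Hypothesis {\bf(H2)} is equivalent to two deterministic conditions (Theorem \ref{thm:stab}). Without atoms in $(0,1)$, they are a uniform rank condition on a half-plane and mean-square stabilizability of the memoryless system.

The convergence method adapts stochastic two-scale convergence \cite{BMW94} and convergence in varying Hilbert spaces \cite{KS03}. The new step is to identify the limits of the memory operators and of their adjoints on adapted processes. The adjoints are needed to pass to the limit in the follower's response.

Section 2 sets up the game. Sections 3 and 4 treat the follower and the leader. Section 5 contains the feedback and turnpike theorems, Section 6 the advertising game, and Section 7 some closing remarks.

\section{Problem statement and preliminaries}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_t\}$, and put $\E_t=\E[\,\cdot\,|\mathcal F_t]$. We write $L^2$ for the square-integrable functions on $(0,\infty)$ and $\LF$ for the square-integrable progressive processes. Other intervals are indicated when needed. For a matrix $\Sigma\ge0$, let $\|h\|_\Sigma=\|\Sigma^{1/2}h\|$. Let $D=d/dt$, and let $H^j_0$ be the closure of $C_c^\infty(0,\infty)$ in $H^j(0,\infty)$. The letter $c$ denotes positive constants independent of the horizon and of the initial time.

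\begin{mydef}
A \emph{memory measure} is a real matrix-valued measure $\mu$ on $(0,1]$ with
\[
\|\mu\|_*:=\int\theta^{-1/2}|\mu|(d\theta)<\infty .
\]
Its atomic and atomless parts are $\mu^a$ and $\mu^c$. Its \emph{instantaneous part} is $\mu_0=\mu(\{1\})$. Its \emph{symbol} is $\hat\mu(\lambda)=\int\theta^\lambda\mu(d\theta)$, for $\lambda\in\mathbb H:=\{\operatorname{Re}\lambda>-1/2\}$. We call $\mu$ \emph{diffuse} if it has no atom in $(0,1)$.
\end{mydef}

By Minkowski's inequality, the operator \eqref{mem} has norm at most $\|\mu\|_*$ on $L^2(0,T)$ and $\LF(0,T)$, for every $T\le\infty$.

Let $x\in\R^n$ be the state, $u^1\in\R^{k_1}$ the follower's control and $u^2\in\R^{k_2}$ the leader's control. Put $z=(x,u^1,u^2)$. Throughout, $I_x$ extracts the state from a state-control vector. The dynamics and the average costs are
\begin{equation}\label{state}
dx=(Az+b)\,dt+(Cz+\sigma)\,dW,\qquad x(0)=x_0,
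\end{equation}
\begin{equation}\label{cost}
J_T^i=\frac1T\,\E\bigg\{\int_0^T\Big[\ip{Q^iz}{z}+|L^iz|^2+2\ip{q^i}{z}\Big]dt+\ip{M^ix(T)}{x(T)}\bigg\},\quad i=1,2.
\end{equation}
Here $A,C,L^1,L^2$ are memory measures, $b,\sigma,q^i$ are vectors, and $Q^i,M^i$ are symmetric matrices. Picard iteration gives a unique state for all controls in $\LF(0,T)$. For each $u^2$, the follower minimizes $J^1_T$. The leader minimizes $J^2_T$ along the follower's responses. The resulting process $\bar z_T$ is the open-loop Stackelberg equilibrium.

Let $A^1,C^1$ consist of the columns of $A,C$ that act on $(x,u^1)$. We use two assumptions.

\medskip\noindent{\bf(H1)} $Q^i,M^i\ge0$, and for some $c_0>0$,
\[
\ip{Q^1z}{z}\ge c_0(|x|^2+|u^1|^2),\qquad \ip{Q^2z}{z}\ge c_0|u^2|^2 .
\]
{\bf(H2)} There is a constant $K$ with the following property. For all $r\ge0$, $e\in\R^n$ and $f,g\in\LF$ vanishing on $(0,r)$, some $z=(x,u^1)\in\LF$ vanishing on $(0,r)$ satisfies
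\begin{equation}\label{forced}
dx=(A^1z+f)\,dt+(C^1z+g)\,dW\quad(t\ge r),\qquad x(r)=e,
\end{equation}
and $\|z\|^2\le K^2(|e|^2+\|f\|^2+\|g\|^2)$.

\medskip
The terms $f,g$ account for the leader's control and for the history before time $r$.

A bounded operator on $L^2$ is \emph{causal} if it preserves $L^2(r,\infty)$ for every $r$. A causal operator induces an operator on each $L^2(0,T)$, compatibly with products, and it acts pathwise on $\LF$. For a function $h$, let $\hat h(\lambda)=\int_0^\infty t^{-\lambda-1}h(t)\,dt$.

\begin{mylem}\label{lem:mellin}
Let $S$ be a bounded analytic matrix function on $\mathbb H$, real on the real axis. Multiplication of $\hat h$ by $S$ defines a causal operator, also written $S$. It preserves $H^1_0$, and there $DS=S^{(1)}D$, where $S^{(j)}(\lambda)=S(\lambda+j)$. A memory operator $\mu$ corresponds to $\hat\mu$, and $\mu^{(j)}=\theta^j\mu(d\theta)$.
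\end{mylem}
\begin{proof}
In the variable $\log t$, boundedness and causality are the Plancherel and Paley--Wiener theorems. The last assertion follows from Fubini's theorem. Let $h\in C_c^\infty(0,\infty)$ and $k=S^{(1)}h'$. For $\operatorname{Re}\lambda>1/2$, the transform of $\int_0^tk$ is $\hat k(\lambda-1)/\lambda=S(\lambda)\hat h(\lambda)$. Hence $Sh=\int_0^tk$. Density extends this to $H^1_0$.
\end{proof}

\begin{mylem}\label{lem:atomless}
Let $\mu$ be an atomless scalar memory measure, let $\gamma>0$, and let $h\in L^2(\R)$ have compact support. As $r\to\infty$, the functions
\[
t\mapsto\int\mu(d\theta)\,h(\gamma\theta t-r),\qquad t\mapsto\int\mu(d\theta)\,\theta^{-1}h(\gamma t/\theta-r)
\]
tend to zero in $L^2$.
\end{mylem}
\begin{proof}
Each integrand has norm at most $c\theta^{-1/2}$. The integrands for $\theta\ne\theta'$ have disjoint supports once $r$ is large. The diagonal is $|\mu|\otimes|\mu|$-null, so dominated convergence applies to the squared norms.
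\end{proof}

Finally, let $\Gamma$ be the countable multiplicative group generated by $1$ and the atoms of $A,C,L^1,L^2$. Put $\Gamma_1=\Gamma\cap(0,1]$.

\section{Optimization problem for the follower}

In this section $z=(x,u^1)$, and we write $A,C$ for $A^1,C^1$.

\medskip\noindent{\bf Problem (F).} Minimize the quadratic part of the follower's running cost, integrated over $[r,\infty)$, subject to \eqref{forced}.

\medskip
Under {\bf(H1)} this cost is equivalent to $\|z\|^2$. Thus {\bf(H2)} says exactly that Problem {\bf(F)} is solvable for all data, with a bound on its value that is uniform in $r$. We now characterize this property.

A \emph{response from $(r,e)$}, for $r>0$, is a deterministic $z\in L^2(r,\infty)$, extended by zero, with $x'=Az+e\delta_r$. An impulse at a late time $r$ returns near the times $r/\gamma$, $\gamma\in\Gamma_1$. To describe these echoes, let $\mathfrak h$ be the Hilbert space of families $\eta=(\eta_\gamma)_{\gamma\in\Gamma_1}$ in $L^2(\R)$ with $\eta_1=0$ on $(-\infty,0)$ and
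\[
\|\eta\|^2=\sum_\gamma\gamma^{-1}\|\eta_\gamma\|^2<\infty .
\]
Set $\eta_\gamma=0$ for $\gamma>1$, and define $(\mu^a\eta)_\gamma=\sum_\theta\mu(\{\theta\})\eta_{\gamma/\theta}$. This operator has norm at most $\|\mu\|_*$. An \emph{echo trajectory from $e$} is an $\eta\in\mathfrak h$ such that, in distributions on $\R$,
\begin{equation}\label{echo}
\gamma\,(I_x\eta_\gamma)'=(A^a\eta)_\gamma+\mathbf 1_{\{\gamma=1\}}\,e\,\delta_0,\qquad\gamma\in\Gamma_1 .
\end{equation}
Consider the following conditions.

\medskip\noindent{\bf(a)} $\hat A(\lambda)\hat A(\lambda)^*\ge cI$ on $\mathbb H$.

\smallskip\noindent{\bf(b)} There is a matrix $\Sigma>0$ such that every $e\ne0$ has an echo trajectory $\eta$ with
$\|C^a\eta\|_\Sigma^2<\ip{\Sigma e}{e}$.

\medskip
Condition {\bf(b)} says that a shock can be made to generate less new noise than it contained. It is analogous to the renewal criterion of Appleby et al. \cite{AMR09} for uncontrolled equations with bounded delay.

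We first solve the deterministic equation. The proof uses the fact that differentiation weakens a proportional delay, a device familiar from the pantograph equation \cite{KM71}.

\begin{mylem}\label{lem:right}
Assume {\bf(a)} and {\bf(b)}. There is a causal operator $R$ such that, for every $f\in L^2$, the function $z=Rf$ satisfies $x\in H^1_0$ and $\mathcal Lz:=x'-Az=f$.
\end{mylem}
\begin{proof}
By the equation for $\gamma=1$ in \eqref{echo}, the system $x'=A_0z$ has a square-integrable trajectory from every initial state. Hence it has a stabilizing feedback $u^1=\Theta_0x$. In particular, $A_0$ has rank $n$. Let $Gf=(x,\Theta_0x)$ solve $x'=A_0z+f$, $x(0)=0$. Let $A'$ be the restriction of $A$ to $(0,1)$, and put $B=A'G$. Then
\[
\mathcal LG=I-B .
\]
The operator $B$ is bounded from $H^j_0$ to $H^{j+1}_0$, and $D^jB=A'^{(j)}GD^j$ on $H^j_0$. Since $\|A'^{(j)}\|_*\to0$, we can fix $j\ge1$ with $\|A'^{(j)}G\|\le1/2$.

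By {\bf(a)} and the Cauchy--Binet formula, the $n\times n$ submatrices $\hat A_\alpha$ satisfy $\sum_\alpha|\det\hat A_\alpha|^2\ge c$. Carleson's corona theorem \cite{C62} states that finitely many bounded analytic functions on a half-plane with such a lower bound generate the unit ideal of $H^\infty$. Thus $\sum_\alpha g_\alpha\det\hat A_\alpha=1$ with $g_\alpha\in H^\infty$. Padding the matrices $g_\alpha\operatorname{adj}\hat A_\alpha$ with zero rows and adding them gives a bounded analytic $S$ with $\hat AS=I$. Averaging $S(\lambda)$ with $\overline{S(\bar\lambda)}$ makes it real on the real axis. With $V=DI_xS$,
\[
\mathcal L(-S)=I-V\ \text{ on }H^1_0,\qquad V^j=I_xS^{(1)}\cdots I_xS^{(j)}D^j\ \text{ on }H^j_0 .
\]
For $m\ge j$, the causal operator
\[
R_m=G\sum_{i=0}^{m-1}B^i-S\sum_{i=0}^{j-1}V^iB^m
\]
produces states in $H^1_0$ and satisfies $\mathcal LR_m=I-V^jB^m$. Moreover,
\[
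D^jB^m=(A'^{(j)}G)^{m-j}D^jB^j
\]
tends to zero in norm as $m\to\infty$. For large $m$, take $R=R_m(I-V^jB^m)^{-1}$.
\end{proof}

\begin{mylem}\label{lem:echo}
Let $\Sigma\ge0$.

{\rm(i)} Assume {\bf(a)} and {\bf(b)}. Let $\eta^e$ be an echo trajectory from $e$, linear in $e$, and let $\varepsilon>0$. For all large $r$ there are linear maps $Z^r:\R^n\to L^2$, bounded and continuous in $r$, such that $Z^re$ is a response from $(r,e)$ and
\[
\|CZ^re\|_\Sigma\le\|C^a\eta^e\|_\Sigma+\varepsilon|e| .
\]

{\rm(ii)} Let $z^r$ be responses from $(r,e)$ that are bounded in $L^2$ along a sequence $r\to\infty$. Then some echo trajectory $\eta$ from $e$ satisfies
\[
\|\eta\|^2+\|C^a\eta\|_\Sigma^2\le\liminf\big(\|z^r\|^2+\|Cz^r\|_\Sigma^2\big).
\]
\end{mylem}
\begin{proof}
(i) Call $\eta\in\mathfrak h$ \emph{finite} if it has finitely many nonzero components, all compactly supported. For such $\eta$, put $(j_r\eta)(t)=\sum_\gamma\eta_\gamma(\gamma t-r)$. For large $r$ the summands have disjoint supports in $[r,\infty)$, so $\|j_r\eta\|=\|\eta\|$. A point mass in $\Gamma_1$ commutes with $j_r$. Approximating $\mu^a$ by finite sums and using Lemma \ref{lem:atomless}, we get, for finite $\eta,d$,
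\begin{equation}\label{jr}
\lim_{r\to\infty}\|j_rd-\mu j_r\eta\|=\|d-\mu^a\eta\| .
\end{equation}

Keep finitely many components of $\eta^e$, including $\gamma=1$, and multiply them by a slowly varying cutoff equal to one near $0$. The result $\tilde\eta$ is finite and satisfies $\gamma(I_x\tilde\eta_\gamma)'=d_\gamma+\mathbf 1_{\{\gamma=1\}}e\delta_0$ with $d$ finite. By \eqref{echo}, we can make $\|\tilde\eta-\eta^e\|$ and $\|d-A^a\tilde\eta\|$ arbitrarily small multiples of $|e|$. Define
\[
Z^re=j_r\tilde\eta-R\big(j_rd-Aj_r\tilde\eta\big).
\]
This is a response from $(r,e)$, bounded and continuous in $r$. The estimate follows from \eqref{jr} with $\mu=A$ and $\mu=\Sigma^{1/2}C$. The convergence is uniform for $|e|=1$, since the squared norms are quadratic forms on $\R^n$.

(ii) Pass to a subsequence that realizes the lower limit and along which $z^r((r+\cdot)/\gamma)$ converges weakly in $L^2(\R)$, to $\eta_\gamma$ say, for every $\gamma\in\Gamma$. Call $\eta$ the \emph{profile} of $z^r$. It vanishes for $\gamma>1$, and $\eta_1=0$ on $(-\infty,0)$. Finitely many windows $\gamma^{-1}[r-\ell,r+\ell]$ are eventually disjoint, so $\|\eta\|\le\liminf\|z^r\|$.

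For $h\in C_c(\R)$,
\[
\int h(\tau)(\mu z^r)\Big(\frac{r+\tau}\gamma\Big)d\tau=\int\mu(d\theta)\int\frac\gamma\theta\,h\Big(\frac{\gamma t}\theta-r\Big)z^r(t)\,dt .
\]
The atomless part tends to zero by Lemma \ref{lem:atomless}, and dominated convergence applies to the atoms. Thus $\mu z^r$ has profile $\mu^a\eta$. For $\mu=A$ this gives \eqref{echo}. For $\mu=\Sigma^{1/2}C$, the window argument gives the remaining inequality.
\end{proof}

\begin{mythm}\label{thm:stab}
Assumption {\bf(H2)} holds if and only if {\bf(a)} and {\bf(b)} hold for the follower's coefficients. If these coefficients are diffuse, {\bf(b)} is equivalent to mean-square stabilizability of $dx=A_0z\,dt+C_0z\,dW$.
\end{mythm}
\begin{proof}
Whenever every $e$ has an echo trajectory, define the symmetric matrix $\mathfrak F(\Sigma)$ by
\[
\ip{\mathfrak F(\Sigma)e}{e}=\min_\eta\big(\|\eta\|^2+\|C^a\eta\|_\Sigma^2\big).
\]
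The minimum is over a closed affine space, so the minimizer is unique and linear in $e$. Define $\mathfrak F_r(\Sigma)$ in the same way, using responses from $(r,e)$ and the operator $C$.

\emph{Sufficiency.} As $k\to\infty$, the matrices $k^{-1}\mathfrak F(k\Sigma)$ decrease to a matrix which, by {\bf(b)}, is strictly smaller than $\Sigma$. Hence the trajectories in {\bf(b)} can be chosen linear in $e$. Lemma \ref{lem:echo}(i) then gives $r_0$ and $\kappa<1$ with $\|CZ^\rho e\|_\Sigma^2\le\kappa\ip{\Sigma e}{e}$ for $\rho\ge r_0$.

We may assume $e=0$ and $r\ge r_0$ in \eqref{forced}. To arrange the first, subtract $\exp(r-t)e$ from the state. For the second, solve with $u^1=0$ up to time $r_0+1$, cut this solution off smoothly on $[r_0,r_0+1]$, and subtract it. Both steps change $f,g$ by uniformly bounded amounts.

For $h\in\LF(r,\infty)$, consider the $L^2$-valued It\^o integral $\mathcal Eh=\int_r^\infty Z^\rho h(\rho)\,dW(\rho)$. It is adapted, because $Z^\rho$ vanishes before $\rho$. By stochastic Fubini it solves $dx=Az\,dt+h\,dW$. The It\^o isometry gives
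\[
\|\mathcal Eh\|\le c\|h\|,\qquad\|C\mathcal Eh\|_\Sigma^2\le\kappa\|h\|_\Sigma^2 .
\]
Therefore $z=Rf+\mathcal E(I-C\mathcal E)^{-1}(CRf+g)$ solves \eqref{forced} with the required bound.

\emph{Necessity of {\bf(a)}.} Let $f\in L^2(1,\infty)$ be deterministic. Apply {\bf(H2)} with $e=0$, $g=0$ and forcing $f(\cdot/r)$. The function $m_r(s)=\E z(rs)$ satisfies $\|m_r\|\le K\|f\|$ and $r^{-1}(I_xm_r)'=Am_r+f$. A weak limit $m\in L^2(1,\infty)$ satisfies $Am=-f$ and $\|m\|\le K\|f\|$. The same holds for complex $f$.

Take $f(s)=s^{-\bar\lambda-1}v$ on $(1,\infty)$. The identity $\hat A(\lambda)\hat m(\lambda)=-\hat f(\lambda)$ and the Cauchy--Schwarz inequality give a solution of $\hat A(\lambda)w=v$ with $|w|\le K|v|$. This is {\bf(a)}.

\emph{Necessity of {\bf(b)}.} Taking expectations in {\bf(H2)} shows that $\mathfrak F_r(\Sigma)$ is bounded in $r$. By Lemma \ref{lem:echo}(ii), every $e$ has an echo trajectory. The same lemma and compactness of the unit sphere give $\mathfrak F_r(\Sigma)\ge\mathfrak F(\Sigma)-o(1)I$ as $r\to\infty$. Put $\Sigma_0=0$ and $\Sigma_{k+1}=\mathfrak F(\Sigma_k)$. This sequence is nondecreasing, and $\Sigma_1>0$.

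Let $z$ be given by {\bf(H2)} with $f=g=0$. Martingale representation in $L^2$ gives $z=\E z+\int_0^\infty z^\rho\,dW(\rho)$, where $z^\rho$ vanishes on $(0,\rho)$. Compare means and integrands in the integral form of \eqref{forced}. We find that $\E z$ is a response from $(r,e)$, and that $z^\rho$ is a response from $(\rho,(Cz)(\rho))$ for almost all $\omega$ and $\rho>r$. By the It\^o isometry, for fixed $k$ and $r\to\infty$,
\begin{align*}
\|z\|^2+\|Cz\|_{\Sigma_k}^2&\ge\ip{\mathfrak F_r(\Sigma_k)e}{e}+\E\int_r^\infty\ip{\mathfrak F_\rho(\Sigma_k)(Cz)(\rho)}{(Cz)(\rho)}\,d\rho\\
&\ge\ip{\Sigma_{k+1}e}{e}+\|Cz\|_{\Sigma_{k+1}}^2-o(1).
\end{align*}
Since $\Sigma_{k+1}\ge\Sigma_k$, it follows that $\Sigma_{k+1}\le K^2I$. So $\Sigma_k$ increases to some $\Sigma>0$.

The minimizers $\eta^k$ for $\mathfrak F(\Sigma_k)$ satisfy $\ip{\Sigma_1e}{e}\le\|\eta^k\|^2\le K^2|e|^2$. Hence
\[
\limsup_{k\to\infty}\|C^a\eta^k\|_\Sigma^2\le\ip{(\Sigma-\Sigma_1)e}{e},
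\]
which proves {\bf(b)}.

In the diffuse case, {\bf(b)} is the same condition for $(A,C)$ and for the memoryless system. For the latter it implies {\bf(a)}, since $A_0$ has rank $n$. Thus {\bf(b)} is equivalent to {\bf(H2)} for the memoryless system. This is classically equivalent to mean-square stabilizability by a constant feedback; see \cite{SY20}.
\end{proof}

\section{Optimization problem for the leader}

From now on $z=(x,u^1,u^2)$, and {\bf(H1)} and {\bf(H2)} are in force.

\medskip\noindent{\bf Problem (L).} Minimize $J^2_T$ along the follower's responses, and find the limit of the equilibrium as $T\to\infty$.

\medskip
The control-to-state map need not be bounded uniformly in $T$. We therefore begin by writing the equilibrium in terms of operators that are.

Let $\cH_T$ be $\LF(0,T)$ with the norm $\|z\|_T^2=T^{-1}\E\int_0^T|z|^2dt$. Put
\[
(\cI_0f)(t)=\int_0^te^{r-t}f(r)\,dr,\qquad(\cI_1g)(t)=\int_0^te^{r-t}g(r)\,dW(r).
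\]
For $y=(f,g,u^1,u^2)$, define
\begin{equation}\label{F}
\cZ y=(\cI_0f+\cI_1g,\,u^1,\,u^2),\qquad Fy=\big(f-(I_x+A)\cZ y,\ g-C\cZ y,\ u^2\big).
\end{equation}
Let $z^0(t)=(e^{-t}x_0,0,0)$ and $\beta=(b+(I_x+A)z^0,\ \sigma+Cz^0)$. The map $y\mapsto\cZ y+z^0$ is a bijection from the solutions of $Fy=(\beta,u^2)$ onto the trajectories of \eqref{state} with leader's control $u^2$. The costs become $\ip{\cQ^iy}{y}+2\ip{l^i}{y}+d^i$, where
\begin{equation}\label{Q}
\cQ^i=\cZ^*(Q^i+L^{i*}L^i)\cZ+\mathcal T^*M^i\mathcal T,\qquad\mathcal Ty=T^{-1/2}(I_x\cZ y)(T).
\end{equation}
These operators are bounded uniformly for $T\ge1$. Since $\|z^0\|_T\to0$ and $z^0(T)\to0$, we have $\|l^i-\cZ^*q^i\|_T\to0$ and $d^i\to0$.

\begin{mylem}\label{lem:formula}
The self-adjoint operators inverted below are at least $cI$, uniformly for $T\ge1$:
\begin{equation}\label{formula}
\begin{gathered}
F^\dagger=F^*(FF^*)^{-1},\qquad P=I-F^\dagger F,\qquad\Lambda=P(P\cQ^1P+I-P)^{-1}P,\\
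\cY u^2=(I-\Lambda\cQ^1)F^\dagger(0,u^2),\qquad y^0=(I-\Lambda\cQ^1)F^\dagger(\beta,0)-\Lambda l^1,\\
\bar u^2=-(\cY^*\cQ^2\cY)^{-1}\cY^*(\cQ^2y^0+l^2).
\end{gathered}
\end{equation}
The follower's unique response is $\cY u^2+y^0$, and the unique equilibrium is $\bar y=\cY\bar u^2+y^0$.
\end{mylem}
\begin{proof}
Apply {\bf(H2)} with $r=0$ and $e=0$, including the terms in $u^2$ in the forcing, and restrict to $[0,T]$. This solves $Fy=h$ with $\|y\|_T\le c\|h\|_T$ for every $h$. Hence $FF^*\ge cI$, and $P$ is the orthogonal projection onto $\ker F$.

On $\ker F$ we have $u^2=0$ and $\|y\|_T\le c\|\cZ y\|_T$. So $\cQ^1$ is uniformly coercive there. The follower's optimality condition $P(\cQ^1y+l^1)=0$ gives the stated response. The last component of $\cY u^2$ is $u^2$, so $\cY^*\cQ^2\cY\ge c_0I$. Minimizing the leader's cost gives $\bar u^2$.
\end{proof}

We call
\begin{equation}\label{mult}
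\zeta=(\xi,v,0):=-\cZ\Lambda(\cQ^2\bar y+l^2)
\end{equation}
the \emph{leader's multiplier}. Its state $\xi$ plays the role of the forward adjoint process in \cite{Y02,LS25}.

Next we construct the limit game. Let $w=(w_\gamma)_{\gamma\in\Gamma_1}$ be independent two-sided Brownian motions on their canonical space. For $\tau\in\R$ and $\theta\in\Gamma_1$, define the measure-preserving maps
\[
(\mathsf s_\tau w)_\gamma=w_\gamma(\tau+\cdot)-w_\gamma(\tau),\qquad(\mathsf d_\theta w)_\gamma=\theta^{1/2}w_{\gamma\theta}(\cdot/\theta).
\]
Let $\mathcal G$ be generated by $w_1$ on $(-\infty,0]$ and by the whole paths $w_\gamma$, $\gamma<1$. Put $\cH=L^2(0,1;L^2(\mathcal G))$. On $\cH$, define
\begin{equation}\label{limitmem}
(\tilde\mu Z)(s)=\sum_\theta\mu(\{\theta\})\,Z(\theta s)\circ\mathsf d_\theta+\int\mu^c(d\theta)\,\E Z(\theta s),
\end{equation}
\[
(\tilde\cI_0Z)(s)=\int_{-\infty}^0e^\tau Z(s)\circ\mathsf s_\tau\,d\tau,\qquad(\tilde\cI_1Z)(s)=\int_{-\infty}^0e^\tau Z(s)\circ\mathsf s_\tau\,dw_1(\tau).
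\]
A \emph{stationary trajectory} is a $Z=(X,U^1,U^2)\in\cH$ with
\[
X=\tilde\cI_0(X+\tilde AZ+b)+\tilde\cI_1(\tilde CZ+\sigma).
\]
Equivalently, for almost every $s$,
\begin{equation}\label{stationary}
d_\tau\big(X(s)\circ\mathsf s_\tau\big)=\big((\tilde AZ)(s)\circ\mathsf s_\tau+b\big)d\tau+\big((\tilde CZ)(s)\circ\mathsf s_\tau+\sigma\big)dw_1(\tau),\qquad\tau\in\R .
\end{equation}
Here $Z(s)$ describes a particle, namely the system near time $sT$. Its own noise is $w_1$, and $w_\gamma$ is the noise of its earlier self $\gamma s$, which it knows completely.

In the \emph{stationary game} the costs are
\[
J^i_\infty(Z)=\int_0^1\E\Big[\ip{Q^iZ}{Z}+|\tilde L^iZ|^2+2\ip{q^i}{Z}\Big]ds .
\]
The leader announces $U^2\in\cH$. The follower minimizes $J^1_\infty$ over all stationary trajectories with this $U^2$, and the leader minimizes $J^2_\infty$ along the responses. The follower chooses the pair $(X,U^1)$, because in an unstable system the controls need not determine a stationary state.

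To compare $\cH_T$ with $\cH$, we use the Brownian increments
\[
w^t_\gamma(\tau)=\gamma^{-1/2}\big[W(\gamma(t+\tau))-W(\gamma t)\big].
\]
Call $\Phi\in L^2(\mathcal G)$ \emph{local} if it depends on finitely many $w_\gamma$, restricted to some interval $[-\ell,\ell]$. For large $t$, the corresponding windows $\gamma[t-\ell,t+\ell]$ are disjoint. Then $\Phi(w^t)$ is $\mathcal F_t$-measurable, has the law of $\Phi$, and is continuous in $t$ in mean square.

A \emph{test element} is a finite sum $Z=\sum_i\varphi_i(s)\Phi_i$, with $\Phi_i$ local and $\varphi_i$ bounded and vanishing near $0$. Put
\[
(\iota_TZ)(t)=\sum_i\varphi_i(t/T)\,\Phi_i(w^t).
\]
Test elements are dense in $\cH$. For large $T$, $(\iota_TZ)(sT)$ has the law of $Z(s)$ for all $s$. In particular, $\|\iota_TZ\|_T=\|Z\|$.

\begin{mydef}
We write $z_T\to Z$ if, for every $\varepsilon>0$, some test element $Z'$ satisfies
\[
\|Z-Z'\|<\varepsilon,\qquad\limsup_{T\to\infty}\|z_T-\iota_TZ'\|_T<\varepsilon .
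\]
Uniformly bounded operators $B_T$ on $\cH_T$ \emph{converge} to a bounded operator $B$ on $\cH$ if $z_T\to Z$ implies both $B_Tz_T\to BZ$ and $B_T^*z_T\to B^*Z$.
\end{mydef}

Convergence of vectors respects linear combinations and inner products. Convergence of operators respects sums, products, adjoints and norm approximations that are uniform in $T$. It also respects inversion when $B_T=B_T^*\ge cI$. Indeed, then $B\ge cI$, and for small $\varepsilon>0$ the series $B_T^{-1}=\varepsilon\sum_k(I-\varepsilon B_T)^k$ converges uniformly.

\begin{mylem}\label{lem:ops}
The operators $\cI_0,\cI_1$ converge to $\tilde\cI_0,\tilde\cI_1$. Every memory operator $\mu$ with atoms in $\Gamma_1$ converges to $\tilde\mu$. The operators $\mathcal T^*M^i\mathcal T$ converge to zero.
\end{mylem}
\begin{proof}
By uniform boundedness, it suffices to check two facts on a total set of test elements: $B_T\iota_TZ\to BZ$, and $B_T^*\iota_TZ$ has a limit. Taking inner products identifies the latter limit as $B^*Z$. We use $Z=\varphi\Phi$ with $\varphi\in C_c(0,1)$. By approximation in $\|\cdot\|_*$, we may suppose that $\mu$ is scalar and is either a point mass or an atomless measure on some $[\varepsilon,1]$. The adjoint on $\cH_T$ is
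\[
(\mu^*y)(t)=\int\mu(d\theta)\,\theta^{-1}\mathbf 1_{\{t<\theta T\}}\,\E_t\,y(t/\theta).
\]

\emph{A point mass at $\theta$.} The identity $w^{\theta t}=\mathsf d_\theta w^t$ proves the direct convergence. For the adjoint, note that
\[
w^{t/\theta}_\gamma(\tau)=\theta^{-1/2}w^t_{\gamma/\theta}(\theta\tau).
\]
For large $t$, conditioning $\Phi(w^{t/\theta})$ on $\mathcal F_t$ integrates out the components with $\gamma>\theta$ and the future half of the component $\gamma=\theta$. It retains the rest. Hence $\E_t\Phi(w^{t/\theta})=\Phi'(w^t)$ for a local $\Phi'$ that does not depend on $t$. The adjoint therefore has a limit.

\emph{An atomless measure.} If $\Phi$ is constant, both assertions follow from the substitution $t=sT$. Suppose that $\E\Phi=0$. If $\theta/\theta'\notin\Gamma$, then for large $t$ the variables $\Phi(w^{\theta t})$ and $\Phi(w^{\theta't})$ depend on disjoint windows, so they are orthogonal. The same holds for $\E_t\Phi(w^{t/\theta})$ and $\E_t\Phi(w^{t/\theta'})$.

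Since $\Gamma$ is countable, the remaining pairs $(\theta,\theta')$ form a $|\mu|\otimes|\mu|$-null set. Thus the double integrals of the absolute covariances tend to zero as $t\to\infty$, by dominated convergence. It follows that $\|\mu\,\iota_TZ\|_T\to0$ and $\|\mu^*\iota_TZ\|_T\to0$, in agreement with \eqref{limitmem}.

\emph{The operators $\cI_0,\cI_1$.} Truncating the exponential kernel at length $\ell$ changes these operators, and their proposed limits, by at most $e^{-\ell}$ in norm. After truncation we may replace $\varphi((t+\tau)/T)$ by $\varphi(t/T)$, with an error that tends to zero. The direct convergence then follows from $w^{t+\tau}=\mathsf s_\tau w^t$. Up to the same error, the adjoint of the truncated $\cI_0$ gives
\[
\varphi(t/T)\int_0^\ell e^{-\tau}\,\E_t\big[(\Phi\circ\mathsf s_\tau)(w^t)\big]d\tau .
\]
The integral is a fixed local functional of $w^t$.

For the adjoint of $\cI_1$, use the total family
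\[
\Phi=\Psi\exp\Big(\int h\,dw_1-\tfrac12\|h\|^2\Big),
\]
where $h\in C_c(-\infty,0)$ and $\Psi$ is a local functional of the $w_\gamma$ with $\gamma<1$. For large $t$ and $0\le\tau\le\ell$, the martingale integrand of $\Phi(w^{t+\tau})$ at time $t$ is $h(-\tau)\E_t\Phi(w^{t+\tau})$. The adjoint is therefore given by the preceding integral with the extra factor $h(-\tau)$, and it has a limit.

\emph{The terminal term.} If $Y$ is a test element, $\E|\iota_TY(t)|^2$ is bounded in $t$ and $T$. So $\|\mathcal T\iota_TY\|=O(T^{-1/2})$.
\end{proof}

We can now prove the main theorem. Let $\mathsf W_2$ denote the quadratic Wasserstein distance.

\begin{mythm}\label{thm:limit}
Assume {\bf(H1)} and {\bf(H2)}. The stationary game has a unique Stackelberg equilibrium $\bar Z$, which does not depend on $x_0,M^1,M^2$. As $T\to\infty$, we have $\bar z_T\to\bar Z$, and the leader's multipliers converge to the multiplier of the stationary game. In particular,
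\begin{equation}\label{main}
J^i_T(\bar z_T)\to J^i_\infty(\bar Z)\quad(i=1,2),\qquad\int_0^1\mathsf W_2^2\big(\operatorname{Law}\bar z_T(sT),\operatorname{Law}\bar Z(s)\big)\,ds\to0 .
\end{equation}
\end{mythm}
\begin{proof}
By Lemma \ref{lem:ops}, the operators $\cZ,F,\cQ^i$ converge. Their limits are given by \eqref{F} and \eqref{Q} with tildes and without the terminal term. Also $\beta\to(b,\sigma)$ and $l^i\to\tilde\cZ^*q^i$. These limits are exactly the constraint and the costs of the stationary game.

By Lemma \ref{lem:formula}, every operation in \eqref{formula} and \eqref{mult} preserves convergence, and the three lower bounds pass to the limit. The bounds show in turn that every $U^2$ admits a stationary trajectory, that the follower has a unique response, and that the leader has a unique optimum. The limits of \eqref{formula} give this response and this optimum. This proves the convergence of the equilibria, the multipliers and the costs.

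For the last assertion, approximate $\bar Z$ by a test element $Z'$. Since $(\iota_TZ')(sT)$ and $Z'(s)$ have the same law, the triangle inequality completes the proof.
\end{proof}

We call $m(s)=\E\bar Z(s)$ the \emph{mean profile}. By \eqref{main}, $\E\bar z_T(T\,\cdot)\to m$ in $L^2(0,1)$.

\section{State feedback and the turnpike property}

As in \cite{Y02,LS25}, we stack the trajectory $z$ and the multiplier $\zeta=(\xi,v,0)$. Put $\bx=(x,\xi)$, $\bu=(u^1,u^2,v)$ and $\bz=(\bx,\bu)$. Define
\begin{gather*}
\mathbf A\bz=(Az,A\zeta),\qquad\mathbf C\bz=(Cz,C\zeta),\qquad\mathbf b=(b,0),\qquad\boldsymbol\sigma=(\sigma,0),\\
\ip{\mathbf q}{\bz}=\ip{q^2}{z}+\ip{q^1}{\zeta},\qquad
\ip{\mathbf Q\bz}{\bz}=\ip{(Q^2+L^{2*}L^2)z}{z}+2\ip{(Q^1+L^{1*}L^1)z}{\zeta}.
\end{gather*}
Here $\mathbf Q$ is a self-adjoint operator on $L^2(0,1)$. Let $\mathbf Q_0$ be the symmetric matrix obtained by replacing $L^i$ with $L^i_0$. For a symmetric $2n\times2n$ matrix $\Pi$, put
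\[
H=\begin{bmatrix}H_{xx}&H_{xu}\\H_{ux}&H_{uu}\end{bmatrix}:=\mathbf Q_0+I_x^\top\Pi\mathbf A_0+\mathbf A_0^\top\Pi I_x+\mathbf C_0^\top\Pi\mathbf C_0 .
\]
Consider the algebraic Riccati equation and its gain,
\begin{equation}\label{ARE}
H_{xx}-H_{xu}H_{uu}^{-1}H_{ux}=0,\qquad\Theta=-H_{uu}^{-1}H_{ux}.
\end{equation}
Only the instantaneous coefficients appear in it. The next proof passes from a nondegenerate quadratic form to a regular Riccati solution, in the spirit of Sun's work on zero-sum games \cite{S21}.

\begin{mylem}\label{lem:ARE}
Assume {\bf(H1)} and {\bf(H2)}, and let $A,C$ be diffuse. Then \eqref{ARE} has a unique solution for which $H_{uu}$ is invertible and $\bu=\Theta\bx$ stabilizes
\begin{equation}\label{memoryless}
d\bx=\mathbf A_0\bz\,dt+\mathbf C_0\bz\,dW
\end{equation}
in mean square.
\end{mylem}
\begin{proof}
By Theorem \ref{thm:stab}, the follower can stabilize the memoryless system. So the set $\mathcal W_e$ of $\LF$ solutions of \eqref{memoryless} with $\bx(0)=e$ is nonempty. Put $\mathfrak B_t(\bz,\bz')=\E\int_t^\infty\ip{\mathbf Q_0\bz}{\bz'}\,dr$.

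We first show that $\mathfrak B_0$ defines a boundedly invertible operator on $\mathcal W_0$. Write $\mathcal W_0=\mathcal V\times\mathcal V^1$, where $\mathcal V$ consists of the memoryless trajectories $z$ from $0$, and $\mathcal V^1$ of those with $u^2=0$. Let $\mathfrak a^i$ be the form with weight $Q^i+L_0^{i\top}L_0^i$. Since $\mathfrak a^1$ is coercive on $\mathcal V^1$, we have a topological sum $\mathcal V=\mathcal V^1\oplus\mathcal V^2$, with $\mathcal V^2$ the $\mathfrak a^1$-orthogonal complement of $\mathcal V^1$. Stabilizability gives $\|z\|\le c\|u^2\|$ on $\mathcal V^2$, so $\mathfrak a^2$ is coercive there. Writing $z=z_1+z_2$ accordingly,
\[
\mathfrak B_0(\bz,\bz')=\mathfrak a^1(z_1,\zeta')+\mathfrak a^2(z_1+z_2,z_1'+z_2')+\mathfrak a^1(\zeta,z_1').
\]
Testing with $\zeta'$, $z_2'$ and $z_1'$ determines $z_1$, $z_2$ and $\zeta$ in turn, each from a coercive equation. This proves invertibility.

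Call a square-integrable trajectory \emph{critical after $t$} if it is $\mathfrak B_t$-orthogonal to all such trajectories starting from $0$ at time $t$. It is then critical after every later time. Each $\mathcal W_e$ has a unique element $\bz^e$ that is critical after $0$, and $\bz^e$ is linear in $e$. Hence there is a symmetric $\Pi$ with
\[
\mathfrak B_0(\bz^e,\bz')=\ip{\Pi e}{e'},\qquad\bz'\in\mathcal W_{e'} .
\]
By conditioning, the same statements hold from time $t$ for square-integrable $\mathcal F_t$-measurable initial states. If $\bz$ is critical after $t+\varepsilon$, It\^o's formula therefore gives
\begin{equation}\label{local}
\mathfrak B_t(\bz,\bz')=\E\ip{\Pi\bx(t)}{\bx'(t)}+\E\int_t^{t+\varepsilon}\ip{H\bz}{\bz'}\,dr .
\end{equation}

Suppose that $H_{uu}h=0$ with $|h|=1$. Let $\bz\in\mathcal W_0$ have control $\varepsilon^{-1/2}h$ on $[0,\varepsilon]$ and be critical afterwards. Then $\|\bz\|\ge1$. Every $\bz'\in\mathcal W_0$ satisfies $\|\bx'\|_{\LF(0,\varepsilon)}\le c\sqrt\varepsilon\,\|\bz'\|_{\LF(0,\varepsilon)}$. So \eqref{local} gives $|\mathfrak B_0(\bz,\bz')|\le c\sqrt\varepsilon\,\|\bz'\|$ for small $\varepsilon$, contradicting invertibility. Thus $H_{uu}$ is invertible.

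For $\bz=\bz^e$, the integral in \eqref{local} vanishes. Let $t$ be a Lebesgue point of $\bz^e$ as an $L^2(\Omega)$-valued function. Choose $\bz'$ with $\bz'(t)=H\bz^e(t)$ and with constant control on $[t,t+1]$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $H\bz^e(t)=0$.

Hence $\bu^e=\Theta\bx^e$. The gain $\Theta$ is stabilizing because $\bz^e\in\LF$ for every $e$. Also $(H_{xx}+H_{xu}\Theta)\bx^e(t)=0$, and letting $t\to0$ gives \eqref{ARE}.

Conversely, for any stabilizing solution, It\^o's formula shows that the closed-loop trajectory from $e$ is critical and has value $\ip{\Pi e}{e}$. This proves uniqueness.
\end{proof}

\begin{mythm}\label{thm:feedback}
Assume {\bf(H1)} and {\bf(H2)}, and let $A,C,L^1,L^2$ be diffuse. Let $\Pi,\Theta$ be given by Lemma \ref{lem:ARE}. The deterministic system
\begin{equation}\label{WH}
\mathbf A\bmm+\mathbf b=0,\qquad\mathbf Q\bmm+\mathbf C^*\Pi(\mathbf C\bmm+\boldsymbol\sigma)+\mathbf A^*p+\mathbf q=0
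\end{equation}
has a unique solution $(\bmm,p)$ in $L^2(0,1)$, where $(\mu^*p)(s)=\int_{[s,1]}\theta^{-1}\mu(d\theta)^\top p(s/\theta)$. Write $\bmm=(\bmm_x,\bmm_u)$. The stacked equilibrium $(\bx_T,\bu_T)$ satisfies
\begin{equation}\label{feedback}
\lim_{T\to\infty}\frac1T\,\E\int_0^T\Big|\bu_T(t)-\bmm_u(t/T)-\Theta\big[\bx_T(t)-\bmm_x(t/T)\big]\Big|^2dt=0 .
\end{equation}
\end{mythm}
\begin{proof}
On stacked stationary trajectories $\mathbf Z$, formed from $Z$ and $\zeta$, consider the Lagrangian
\[
\mathfrak L(\mathbf Z)=J^2_\infty(Z)+dJ^1_\infty(Z)[\zeta].
\]
Criticality in $\zeta$ says that $Z$ is a response of the follower. Criticality along differences of responses is the leader's optimality condition. Criticality along the follower's variations is \eqref{mult}. Thus the equilibrium and its multiplier form the unique critical point of $\mathfrak L$.

Write $\mathbf Z=\bmm+\mathbf Z^\circ$, with $\mathbf Z^\circ=(\mathbf X^\circ,\mathbf U^\circ)$ centered. For diffuse $\mu$, formula \eqref{limitmem} reads $\tilde\mu\mathbf Z=\mu\bmm+\mu_0\mathbf Z^\circ$. The constraint therefore splits into $\mathbf A\bmm+\mathbf b=0$ and, for almost every $s$, the stationary equation
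\[
d\mathbf X^\circ=\mathbf A_0\mathbf Z^\circ d\tau+\big(\mathbf C_0\mathbf Z^\circ+\varsigma(s)\big)dw_1,\qquad\varsigma=\mathbf C\bmm+\boldsymbol\sigma .
\]
Put $\mathbf V=\mathbf U^\circ-\Theta\mathbf X^\circ$. The closed loop is exponentially stable in mean square. So each admissible $\bmm$ and each centered $\mathbf V\in\cH$ determine exactly one stationary $\mathbf X^\circ\in\cH$, and it is centered. Thus $(\bmm,\mathbf V)$ are independent coordinates.

Apply It\^o's formula to $\ip{\Pi\mathbf X^\circ}{\mathbf X^\circ}$. Stationarity and \eqref{ARE} give
\[
\E\ip{\mathbf Q_0\mathbf Z^\circ}{\mathbf Z^\circ}=\E\ip{H_{uu}\mathbf V}{\mathbf V}+\ip{\Pi\varsigma}{\varsigma}.
\]
Consequently, with inner products in $\cH$,
\[
\mathfrak L=\ip{\mathbf Q\bmm}{\bmm}+2\ip{\mathbf q}{\bmm}+\ip{\Pi\varsigma}{\varsigma}+\ip{H_{uu}\mathbf V}{\mathbf V}.
\]
A point is critical exactly when $\mathbf V=0$ and $\bmm$ is critical for the first three terms under $\mathbf A\bmm+\mathbf b=0$. The operator $\mathbf A$ is onto $L^2(0,1)$, by the causal right inverse $S$ in Lemma \ref{lem:right}. So the latter condition is \eqref{WH}, with a unique $p$.

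By Theorem \ref{thm:limit}, the process inside the absolute value in \eqref{feedback} converges to $\mathbf V=0$.
\end{proof}

We say that the \emph{mean turnpike property} holds if $T^{-1}\int_0^T|\E\bar z_T(t)-z^*|^2dt\to0$ for some vector $z^*$. This is much weaker than the usual exponential turnpike property. By Theorem \ref{thm:limit}, it holds exactly when the mean profile is constant.

\begin{mythm}\label{thm:turnpike}
Assume {\bf(H1)} and {\bf(H2)}, and let $C=0$ and $L^1=L^2=0$. Fix $A,Q^1,Q^2$, with atoms allowed in $A$. The mean turnpike property holds for all $(b,q^1,q^2)$ if and only if
\begin{equation}\label{rigid}
A(d\theta)=\nu(d\theta)A_0\quad\text{for some $n\times n$ memory measure }\nu .
\end{equation}
If \eqref{rigid} fails, the property holds only on a proper linear subspace of the data $(b,q^1,q^2)$.
\end{mythm}
\begin{proof}
Since $C=0$, means and fluctuations separate in the constraint and in both costs. So $m$ is the equilibrium of the static game on $L^2(0,1)$ with constraint $Am+b=0$ and costs $\ip{Q^im}{m}+2\ip{q^i}{m}$. It is linear in $(b,q^1,q^2)$, so the last assertion follows from the first.

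We use two observations.

First, if a square memory measure satisfies $\hat\nu\hat\nu^*\ge cI$ on $\mathbb H$, then $\hat\nu^{-1}$ is bounded and analytic. By Lemma \ref{lem:mellin}, $\nu$ is then invertible on $L^2(0,1)$.

Second, let a matrix $Q$ be coercive on a closed subspace $\mathcal S\subset L^2(0,1)$. Suppose that the minimizer of $\ip{Qm}{m}+2\ip{q}{m}$ over $\mathcal S$ is constant for every vector $q$. Then \emph{the average of each element of $\mathcal S$ is a constant belonging to $\mathcal S$}. Indeed, the minimizer vanishes exactly when $q$ is orthogonal to the space of averages. The dimension of that space is therefore at most the dimension of the space of constants in $\mathcal S$, which it contains.

Suppose that \eqref{rigid} holds. By {\bf(a)} and the first observation, $\nu$ is invertible. The constraint becomes $A_0m(s)+\hat\nu(0)^{-1}b=0$. The static game is then the same finite-dimensional game for every $s$, and $m$ is constant.

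Conversely, suppose that $m$ is always constant, and take $b=0$. Let $\mathcal N^1$ consist of the elements of $\ker A$ with $u^2=0$, and let
\[
\mathcal R=\{m\in\ker A:\ Q^1m\perp\mathcal N^1\}.
\]
The map $m\mapsto u^2$ is an isomorphism from $\mathcal R$ onto $L^2(0,1;\R^{k_2})$. For $q^1=0$, the equilibrium minimizes the leader's cost over $\mathcal R$. By the second observation, $\mathcal R$ contains the averages of its elements. In particular, it contains a constant with any prescribed component $u^2$.

For general $q^1$, subtract from the equilibrium the constant in $\mathcal R$ with the same $u^2$. The difference is constant, and it minimizes the follower's cost over $\mathcal N^1$. So $\mathcal N^1$ also contains the averages of its elements.

We now complexify. Let $N(\lambda)=\ker\hat A(\lambda)$, and let $N^1(\lambda)$ be its subspace with $u^2=0$. By {\bf(a)}, their dimensions are $k_1+k_2$ and $k_1$. If $h\in N^1(\lambda)$, then $s^\lambda h\in\mathcal N^1$, with average $h/(\lambda+1)$. Hence $N^1(\lambda)=N^1(0)$ for all $\lambda\in\mathbb H$.

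A measure is determined by its symbol, so $A^1=\nu^1\hat A^1(0)$ for a square memory measure $\nu^1$. It is invertible by the first observation. Therefore $\mathcal N^1=L^2(0,1;N^1(0))$, and the orthogonality condition in $\mathcal R$ is pointwise.

Write any $h\in N(\lambda)$ as $h^1+h^2$, with $h^1\in N^1(0)$ and $Q^1h^2\perp N^1(0)$. Then $s^\lambda h^2\in\mathcal R$, and averaging gives $h^2\in N(0)$. Thus $N(\lambda)=N(0)$, and $A=\nu'\hat A(0)$ for a square memory measure $\nu'$. Finally, $A_0=\nu'_0\hat A(0)$ has rank $n$, by the proof of Lemma \ref{lem:right}. So \eqref{rigid} holds with $\nu=\nu'(\nu_0')^{-1}$.
\end{proof}

A nonconstant profile has a practical consequence: the leader needs to know the horizon.

\begin{mycor}\label{cor:regret}
Assume only {\bf(H1)} and {\bf(H2)}, and let $m^2$ be the $u^2$-component of the mean profile. Let $u^2$ be any locally square-integrable adapted plan on $[0,\infty)$. Let $\Delta_T$ be the leader's excess average cost from using it on $[0,T]$, when the follower responds optimally. Then
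\[
\limsup_{T\to\infty}\Delta_T\ge c_0\sup_{0<\theta<1}\frac{\|m^2-m^2(\theta\,\cdot)\|^2_{L^2(0,1)}}{(1+\theta^{-1/2})^2}.
\]
The right side is positive unless $m^2$ is constant.
\end{mycor}
\begin{proof}
By Lemma \ref{lem:formula}, $\Delta_T\ge c_0\|u^2-\bar u^2_T\|_T^2$. Put $\varepsilon=\limsup\|u^2-\bar u^2_T\|_T$. Apply Theorem \ref{thm:limit} with the horizons $\theta T$ and $T$. The function $\E u^2(\theta T\,\cdot)$ is asymptotically within $\varepsilon$ of $m^2$, and within $\theta^{-1/2}\varepsilon$ of $m^2(\theta\,\cdot)$. The triangle inequality gives the claim.
\end{proof}

\section{An application to dynamic advertising}

We consider a goodwill model in the spirit of \cite{JSZ00,LS25}. A manufacturer leads with effort $u^2$, and a retailer follows with effort $u^1$. Both want the goodwill $x$ to be close to $1$:
\[
dx=\big(-x+a\,\mu x+u^1+u^2\big)dt+\sigma\,dW,\qquad J^i_T=\frac1T\,\E\int_0^T\big[\kappa_i(x-1)^2+|u^i|^2\big]dt .
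\]
Here $0<a<1$, $\kappa_i>0$, and the memory measure $\mu$ is a probability on $(0,1)$ describing what consumers recall. Assumption {\bf(H1)} is clear. Assumption {\bf(H2)} holds with $u^1=-a\mu x$.

We first reduce the game to two single-firm problems. Write $x-1=h+\mathcal K(u^1+u^2)$ on $\cH_T$, and put $\mathcal M=\mathcal K\mathcal K^*$. A single firm with weight $\rho$ has optimal state and value
\[
x^\rho=1+(I+\rho\mathcal M)^{-1}h,\qquad v_T(\rho)=\rho\ip{(I+\rho\mathcal M)^{-1}h}{h}.
\]
Our theorems cover this problem, by taking a leader who has no influence and pays only $|u^2|^2$.

In the game, the retailer's response gives $x-1=(I+\kappa_1\mathcal M)^{-1}(h+\mathcal Ku^2)$. Minimizing over $u^2$ gives
\[
\bar x_T-1=(I+\kappa_1\mathcal M)\mathcal D^{-1}h,\qquad J^2_T=\kappa_2\ip{\mathcal D^{-1}h}{h},\qquad\mathcal D=(I+\kappa_1\mathcal M)^2+\kappa_2\mathcal M .
\]
Let $\rho_+>\rho_->0$ be the roots of $\rho^2-(2\kappa_1+\kappa_2)\rho+\kappa_1^2$. Then $\mathcal D=(I+\rho_+\mathcal M)(I+\rho_-\mathcal M)$, and partial fractions yield
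\begin{equation}\label{mix}
\bar x_T=\sum_\pm\frac{\rho_\pm}{\rho_\pm+\kappa_1}\,x^{\rho_\pm},\qquad J^2_T=\kappa_2\,\frac{v_T(\rho_+)-v_T(\rho_-)}{\rho_+-\rho_-}.
\end{equation}
By Theorem \ref{thm:limit}, $v_T(\rho)\to v^0(\rho)+\sigma^2\chi(\rho)$. The first term is the static cost of the mean, and the second is the cost of the fluctuations. For every atomless $\mu$, the fluctuations solve a scalar memoryless problem, so
\begin{equation}\label{chi0}
\chi(\rho)=\sqrt{1+\rho}-1 .
\end{equation}

\emph{Uniform recall.} Let $\mu$ be Lebesgue measure. The static optimality condition for the mean goodwill is $(I-a\mu^*)(I-a\mu)m=\rho(1-m)$. Put
\[
\lambda=\lambda(\rho)=-\frac12+\sqrt{\frac14-\frac{a(1-a)}{1+\rho}}\ \in\big(-\min(a,1-a),\,0\big).
\]
We have $\mu s^\lambda=s^\lambda/(\lambda+1)$ and $\mu^*s^\lambda=(1-s^\lambda)/\lambda$. Substitution shows that the solution is $m=(1+\lambda/a)s^\lambda$, with effort $-(\rho\lambda/a)s^\lambda$. Its cost is
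\[
v^0(\rho)=\rho\Big(1-\int_0^1m\,ds\Big)=\frac{\rho(1+\rho)\lambda^2}{a^2}.
\]
Together with \eqref{mix} and \eqref{chi0}, this gives the manufacturer's limiting cost. It also gives, in $L^2(0,1)$,
\[
\E\bar x_T(sT)\longrightarrow\sum_\pm\frac{\rho_\pm}{\rho_\pm+\kappa_1}\Big(1+\frac{\lambda(\rho_\pm)}a\Big)s^{\lambda(\rho_\pm)} .
\]
The limit is strictly decreasing and is unbounded near $s=0$. The firms overshoot the target early, because early goodwill is remembered for the rest of the campaign. There is no turnpike.

\emph{Recall of one moment.} Let $\mu=\delta_\vartheta$ with $0<\vartheta<1$, so that $\Gamma_1=\{\vartheta^j:j\ge0\}$. Projection onto the first Wiener chaos preserves the fluctuation equation and does not increase the cost. We may therefore write the fluctuation as
\[
Z^\circ(s)=\sum_\gamma\gamma^{1/2}\int\eta^{\gamma s}_\gamma(-\gamma\tau)\,dw_\gamma(\tau),\qquad\|Z^\circ\|^2=\int_0^1\sum_{\gamma>s}\gamma^{-1}\|\eta^s_\gamma\|^2\,ds .
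\]
Equation \eqref{stationary} says that $(\eta^s_\gamma)_{\gamma>s}$ solves \eqref{echo} with $e=\sigma$, separately for each $s$. Exactly $k$ echoes remain when $\vartheta^{k+1}\le s<\vartheta^k$. Hence $\chi(\rho)=(1-\vartheta)\sum_{k\ge0}\vartheta^k\chi_k$, where $\chi_k$ is the minimum of $\sum_{j=0}^k\vartheta^{-j}(\rho\|y_j\|^2+\|v_j\|^2)$ subject to
\[
y_0'=-y_0+v_0+\delta_0,\qquad\vartheta^jy_j'=-y_j+ay_{j-1}+v_j\quad(1\le j\le k).
\]
Only $y_0,v_0$ must vanish on $(-\infty,0)$. We can thus minimize over $v_k,\dots,v_1$ at each Fourier frequency $\omega$. This leaves a weight $\varpi_k(\omega)$ on $y_0$, given by the continued fraction
\[
\varpi_0=\rho,\qquad\varpi_{k+1}(\omega)=\rho+\frac{a^2/\vartheta}{1+\dfrac{1+\vartheta^2\omega^2}{\varpi_k(\vartheta\omega)}}\,.
\]

The last minimization is a classical spectral factorization. Let $\Delta$ be the real rational function, without zeros or poles in the closed right half-plane, such that $\Delta(\infty)=1$ and $|\Delta(i\omega)|^2=1+\varpi_k(\omega)/(1+\omega^2)$. Let $V$ be the Laplace transform of $v_0$. The cost is $1/(2\pi)$ times the integral over $\omega$ of
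\[
(|\Delta|^2-1)|1+V|^2+|V|^2=|\Delta(1+V)-1|^2+2\operatorname{Re}\big[(\Delta-1)(1+V)\big].
\]
The function $(\Delta-1)(1+V)-\log\Delta$ lies in the Hardy class $H^1$, so its integral vanishes. The minimum is thus attained at $V=\Delta^{-1}-1$, and
\begin{equation}\label{chi1}
\chi(\rho)=\frac{1-\vartheta}{2\pi}\sum_{k\ge0}\vartheta^k\int_\R\log\Big(1+\frac{\varpi_k(\omega)}{1+\omega^2}\Big)d\omega .
\end{equation}

Since $\varpi_k>\rho$ for $k\ge1$, this is strictly larger than \eqref{chi0}. Spreading the atom uniformly over an arbitrarily short interval therefore lowers the single firm's long-run cost of noise by a fixed amount.

At the last echo, the Fourier transforms of $v_k$ and $y_k$ have ratio $-\rho/(1-i\vartheta^k\omega)$. This ratio is not constant. Hence for $\sigma\ne0$ no constant gain satisfies \eqref{feedback}, and diffuseness cannot be dropped from Theorem \ref{thm:feedback}.

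\section{Concluding remarks}

Under coercivity and uniform stabilizability, a leader-follower game with scale-invariant elephant memory has a long-run limit, which is in general a family of stationary regimes. Diffuse memory affects the mean profile and leaves the feedback gain of the memoryless game unchanged. Atoms also affect the fluctuations.

The results have several limits. The coefficients are time-independent, and {\bf(H1)} requires an instantaneous control cost. Thus the indefinite weights, and the costs on control memory alone, that appear in \cite{LS25} are not covered. Formula \eqref{feedback} is an asymptotic representation of the open-loop equilibrium, and we obtain no rate for it. Theorem \ref{thm:turnpike} is proved for additive noise and memoryless costs. When atoms and multiplicative noise are both present, Theorem \ref{thm:limit} determines the limit through \eqref{formula}, but we have not found a formula as explicit as \eqref{chi1}.

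\end{document}
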